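# Sharp limits of sparse estimation for generalized exponential marked Hawkes processes with polynomial kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimal signal for uniformly consistent variable selection in a subcritical linear Hawkes process of fixed dimension with bounded, independent, non-degenerate marks. Each kernel is a sum of polynomials of degree at most $p$ times exponentials, whose unknown decay rates lie in disjoint compact intervals. For observation time $T$ and every $p\ge4$, the minimal signal has order $T^{-1/4}$ if the coefficients are non-negative. If only the kernels are non-negative, it has order $T^{-1/5}$ for one decay rate per kernel and $T^{-1/6}$ for several. We also settle $p\le3$, give two-sided exponential bounds for the probability of error, and find the minimax rates for the coefficients, which deteriorate with $p$. For non-negative coefficients, one decay rate and $p\ge1$, the P-O estimator studied by Goda needs a signal of larger order than $T^{-1/(2p+2)}$, however it is tuned. Part of its usual tuning range makes it inconsistent for selection.

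## 1 Introduction

Hawkes processes [8] describe events that raise the rate of later events. Clinet [4] introduced the generalized exponential marked Hawkes process (GEMHP), whose kernels are exponential polynomials multiplied by a function of the mark. The polynomial factor allows the excitation to peak after a delay.

When the shape of a kernel is unknown, it is natural to fit a generous degree and let a sparse estimator remove the superfluous terms. One then asks for the oracle properties [5]:

- the zero coefficients are identified with probability tending to one;
- the other parameters are estimated as well as if the zeros were known.

Goda [6] proved these properties for the penalized method to ordinary method (P-O) estimator of [17]. His theorem assumes a quadratic identifiability condition, called [AH3], which he verifies for two models without a polynomial factor. His motivating Example 3.1, however, has the kernel
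$$\Big(\sum_{k=0}^p\alpha_ks^k\Big)e^{-\beta s}\Big(1+\sum_lm_lx_l^2\Big),\qquad \alpha_k,m_l\ge0,$$
where $s$ is the elapsed time and $x$ is the mark. Since
$$(1+\delta s)e^{-(\beta+\delta)s}=e^{-\beta s}+O(\delta^2),\tag{1.1}$$
a change in the decay rate can hide a non-zero coefficient. Thus [AH3] fails in this example at the simplest sparse parameters. We ask what can still be achieved, by the P-O estimator and by any method.

Previous studies of sparse Hawkes processes give oracle inequalities for linearly parametrized intensities [2, 7] and a test under non-singular information [14]. Linkerhägner et al. [13] find the optimal dependence of the observation time on the network size when the decay rate is known. Yoshida and Yoshida [19] obtain oracle properties in singular models at a fixed true value. To our knowledge, the minimal signal for polynomial kernels with unknown decay has not been determined.

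The singularity itself is known. For confluent Prony systems, Batenkov and Yomdin [3] show that the Jacobian degenerates when a leading coefficient vanishes, and they compute the infinitesimal accuracy at regular points. Slow rates caused by singular information appear in [16], and for finite mixtures in [10, 11]. Our problem needs sharp inequalities that hold uniformly up to the singular set and take account of positivity.

Under the assumptions of Section 2, we prove the following.

1. If every non-zero coefficient has size at least $\rho$, the minimax probability of a wrong selection lies between $\frac14e^{-CT\rho^\sigma}$ and $Ce^{-cT\rho^\sigma}$. We determine $\sigma\in\{2,4,5,6\}$ in every case. A constrained likelihood estimator attains the upper bound.
2. The minimax rate for the coefficients is $T^{-1/(2\kappa)}$, where $\kappa$ is $p+1$, $2p$ or $2p+1$. For large $p$, one can therefore select coefficients that are polynomially smaller than the minimax estimation error.
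3. In Goda's example with $p\ge1$, the minimal signal for the P-O estimator has order $T^{-1/(2p+2)}$, whereas the optimal order is $T^{-1/4}$. We also give the exact condition under which its usual tuning is consistent.

Section 2 defines the model and gives a large deviation inequality. Section 3 contains the minimax results, and Section 4 treats the P-O estimator. Section 5 constructs the least favorable examples. The proofs are in Appendix A.

## 2 GEMHP with polynomial kernels

### 2.1 Model

Fix integers $d,K\ge1$ and $p,d'\ge0$. Let $\bar N=(\bar N^1,\dots,\bar N^d)$ be a marked point process that starts empty at time $0$ and is observed up to time $T\ge1$. Its counting processes $N^i$ have intensities
$$\lambda^i_t(\vartheta)=\mu_i+\sum_{j=1}^d\int_{(0,t)\times\mathbb R^{d'}}h_{ij}(t-s)g_{ij}(x)\,\bar N^j(ds,dx),$$
where
$$h_{ij}(s)=\sum_{v=1}^KU_{ijv}(s)e^{-\beta_{ijv}s},\qquad U_{ijv}(s)=\sum_{k=0}^p\alpha_{ijvk}s^k,\qquad g_{ij}(x)=1+\sum_{l=1}^{d'}m_{ijl}x_l^2 .$$
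The case $d'=0$ is the unmarked process. We assume the following throughout.

**[M]** Marks of type $j$ are drawn independently of the past from a fixed law $\pi_j$ with bounded support. The coordinates of $\psi(x)=(1,x_1^2,\dots,x_{d'}^2)$ are linearly independent in $L^2(\pi_j)$.

Fix $0<\underline\mu\le\bar\mu$, $A>0$, and disjoint compact intervals $B_1<\dots<B_K$ of positive length in $(0,\infty)$. The parameter $\vartheta=(\mu,\alpha,\beta,m)$ satisfies
$$\mu_i\in[\underline\mu,\bar\mu],\qquad|\alpha_{ijvk}|\le A,\qquad\beta_{ijv}\in B_v,\qquad m_{ijl}\in[0,A].$$
The compact parameter space $\Xi$ is defined by adding one of three positivity conditions.

- **[P]** All $\alpha_{ijvk}$ are non-negative.
- **[S1]** $K=1$, and $h_{ij}\ge0$ on $[0,\infty)$ for all $i,j$.
- **[S2]** $K\ge2$, and $h_{ij}\ge0$ on $[0,\infty)$ for all $i,j$.

Example 3.1 of [6], with marks as in [M], is [P] with $K=1$. Conditions [S1] and [S2] ask only for the positivity that a linear GEMHP requires.

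Put $\Phi_{ij}=\int_0^\infty h_{ij}\,ds\int g_{ij}\,d\pi_j$ and fix $\bar\phi\in(0,1)$. True parameters range over the set $\Xi_0\subset\Xi$ on which $\Phi$ has spectral radius at most $\bar\phi$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the fixed quantities above.

The rate $\beta_{ijv}$ is a nuisance parameter when $U_{ijv}=0$, and $m_{ijl}$ is one when $h_{ij}=0$. We set nuisance values of $m$ to zero when convenient. The *support* $\mathcal S(\vartheta)$ consists of the indices of the non-zero $\alpha_{ijvk}$ and of the non-zero $m_{ijl}$ with $h_{ij}\ne0$.

### 2.2 Quasi likelihood

The quasi log-likelihood is
$$l_T(\vartheta)=\sum_{i=1}^d\Big(\int_0^T\log\lambda^i_t(\vartheta)\,dN^i_t-\int_0^T\lambda^i_t(\vartheta)\,dt\Big).$$
A quasi maximum likelihood estimator (QMLE) $\tilde\vartheta_T$ is any measurable maximizer over $\Xi$.

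We measure distance through the derivatives of the kernels at zero. Put $m_{ij0}=1$ and $n_0=2K(p+1)$, and define
$$J(\vartheta)=\Big((\mu_i)_i,\ \big(m_{ijl}h_{ij}^{(n)}(0)\big)_{i,j,\ 0\le l\le d',\ 0\le n<n_0}\Big),\qquad\Delta(\vartheta,\vartheta')=|J(\vartheta)-J(\vartheta')|.$$
We write $\mathrm{KL}_T(\vartheta,\vartheta')$ for the Kullback–Leibler divergence between the laws of the observations.

**Theorem 2.1.** For all $\vartheta^*\in\Xi_0$, $T\ge1$ and $r>0$,
$$P_{\vartheta^*}\Big[\sup_{\vartheta\in\Xi:\ \sqrt T\Delta(\vartheta,\vartheta^*)\ge r}\{l_T(\vartheta)-l_T(\vartheta^*)\}\ge-cr^2\Big]\le Ce^{-cr^2}.\tag{2.1}$$
Moreover, for all $\vartheta\in\Xi$,
$$\mathrm{KL}_T(\vartheta^*,\vartheta)\le CT\Delta(\vartheta,\vartheta^*)^2.\tag{2.2}$$

Inequality (2.1) replaces the polynomial type large deviation inequality of [20] and [6, Theorem 4.3]. It has a Gaussian tail and does not require [AH3], although [M] is more restrictive than the Markov marks of [6]. The proof follows the Hellinger method of Ibragimov and Has'minskii [12].

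Let $\mathcal E_T(\epsilon)$ be the event that every $\vartheta\in\Xi$ with $l_T(\vartheta)\ge l_T(\vartheta^*)$ satisfies $\Delta(\vartheta,\vartheta^*)<\epsilon$. By (2.1),
$$P_{\vartheta^*}[\mathcal E_T(\epsilon)^c]\le Ce^{-cT\epsilon^2}.\tag{2.3}$$

## 3 Limits of variable selection

Let $\Xi(\rho)$ be the set of $\vartheta\in\Xi$ in which each coordinate of $\alpha$ and $m$ is either zero or at least $\rho$ in absolute value. Put $\Xi_0(\rho)=\Xi_0\cap\Xi(\rho)$. The minimax probability of a wrong selection is
$$R_T(\rho)=\inf_{\hat{\mathcal S}}\ \sup_{\vartheta\in\Xi_0(\rho)}P_\vartheta[\hat{\mathcal S}\ne\mathcal S(\vartheta)],$$
where the infimum runs over all estimators. The *constrained QMLE* $\hat\vartheta_T(\rho)$ is any measurable maximizer of $l_T$ over $\Xi(\rho)$.

Define $\sigma$ and $\kappa$ as follows.

| Model | $\sigma$ for $p=1,2$ | $\sigma$ for $p=3$ | $\sigma$ for $p\ge4$ | $\kappa$ for $p\ge0$ |
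|---|---|---|---|---|
| [P] | 4 | 4 | 4 | $p+1$ |
| [S1] | 4 | 4 | 5 | $2p+1$ for even $p$; $2p$ for odd $p$ |
| [S2] | 4 | 6 | 6 | $2p+1$ |

For $p=0$, put $\sigma=2$ if $d'=0$ and $\sigma=4$ if $d'\ge1$.

Our main result is the following.

**Theorem 3.1.** In each of the three models there is $\rho_0>0$ such that, for all $0<\rho\le\rho_0$ and $T\ge1$,
$$\frac14e^{-CT\rho^\sigma}\le R_T(\rho)\le\sup_{\vartheta\in\Xi_0(\rho)}P_\vartheta\big[\mathcal S(\hat\vartheta_T(\rho))\ne\mathcal S(\vartheta)\big]\le Ce^{-cT\rho^\sigma}.$$
In particular, for $\rho_T\le\rho_0$, uniformly consistent selection is possible if and only if $T^{1/\sigma}\rho_T\to\infty$.

**Theorem 3.2.** In each of the three models, for all $T\ge1$,
$$cT^{-1/(2\kappa)}\le\inf_{\hat\alpha}\sup_{\vartheta\in\Xi_0}E_\vartheta|\hat\alpha-\alpha|\le\sup_{\vartheta\in\Xi_0}E_\vartheta|\tilde\alpha_T-\alpha|\le CT^{-1/(2\kappa)}.$$

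For example, under [S1] with $p=4$, the minimax estimation error has order $T^{-1/18}$, while the minimal signal has order $T^{-1/5}$. The pairs of kernels that make estimation hardest contain very small coefficients, and the constraint $\Xi(\rho)$ excludes them.

The upper bounds rest on the following deterministic result.

**Proposition 3.3.** Let $\vartheta,\vartheta'\in\Xi$ and $\Delta=\Delta(\vartheta,\vartheta')$.

(i) We have $|\alpha-\alpha'|\le C\Delta^{1/\kappa}$ and $|m_{ijl}-m'_{ijl}|\max_{v,k}|\alpha_{ijvk}|\le C\Delta$.

(ii) If $\vartheta,\vartheta'\in\Xi(\rho)$, $0<\rho\le1$ and $\mathcal S(\vartheta)\ne\mathcal S(\vartheta')$, then $\Delta\ge c\rho^{\sigma/2}$.

The constrained QMLE also restores the oracle properties, including at parameters where [AH3] fails.

**Corollary 3.4.** Fix $\vartheta^*\in\Xi_0$, and let $\theta$ denote the coordinates that are not nuisance parameters at $\vartheta^*$. Suppose that $\rho_T\to0$ and $T\rho_T^\sigma/\log T\to\infty$. For every $L>0$, with probability $1-O(T^{-L})$, the estimator $\hat\vartheta_T(\rho_T)$ has support $\mathcal S(\vartheta^*)$ and maximizes $l_T$ over the oracle model $\{\vartheta\in\Xi:\mathcal S(\vartheta)\subset\mathcal S(\vartheta^*)\}$. All moments of $\sqrt T(\hat\theta_T-\theta^*)$ are bounded in $T$.

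**Remark 3.5.** The constants in Theorem 3.1 are not claimed to be sharp. We do not treat oscillating kernels, colliding decay rates, or the computation of $\hat\vartheta_T(\rho)$. The lower bounds persist in any larger model that contains ours.

## 4 Application to the P-O estimator

In this section we assume [P], $K=1$ and $p\ge1$. Fix $q\in(0,1]$, $\gamma>q-1$, and positive deterministic sequences $w_T,e_T$. The P-O estimator of [6] is computed in three steps.

**Step 1.** Compute the QMLE.

**Step 2.** For each estimated coordinate $x$ of $\alpha$ and $m$, minimize $(z-x)^2+w_T(e_T+x)^{-\gamma}z^q$ over $z\in[0,A]$. Delete the coordinate if the minimizer is zero.

**Step 3.** Maximize $l_T$ with the deleted coordinates fixed at zero. Call the result $\check\vartheta_T$.

Zero is a minimizer in Step 2 exactly when
$$w_T(e_T+x)^{-\gamma}\ge\sup_{0<z\le A}z^{1-q}(2x-z)=c_qx^{2-q},$$
where $c_q>0$ depends only on $q$. It is the only minimizer when the inequality is strict. The function $x^{2-q}(e_T+x)^\gamma$ increases from $0$ to $\infty$. Hence there is a deterministic threshold $t_T>0$ such that Step 2 deletes the coordinates below $t_T$ and keeps those above it.

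Put $\tau_T=T^{-1/(2p+2)}$.

**Theorem 4.1.** Assume [P], $K=1$ and $p\ge1$.

(i) If $2t_T\le\rho\le1$, then
$$\sup_{\vartheta\in\Xi_0(\rho)}P_\vartheta[\mathcal S(\check\vartheta_T)\ne\mathcal S(\vartheta)]\le C\exp(-cTt_T^{2p+2}).$$

(ii) Let $\vartheta^*\in\Xi_0$ have spectral radius below $\bar\phi$. Suppose that one of its kernels is $\alpha^*e^{-\beta^*s}$, with $0<\alpha^*<A$ and $\beta^*<\max B_1$. Along any sequence $T\to\infty$ on which $t_T=O(\tau_T)$,
$$\liminf P_{\vartheta^*}[\mathcal S(\check\vartheta_T)\ne\mathcal S(\vartheta^*)]>0.$$

(iii) If $\rho_T=O(\tau_T)$, then for every tuning,
$$\liminf_{T\to\infty}\ \sup_{\vartheta\in\Xi_0(\rho_T)}P_\vartheta[\mathcal S(\check\vartheta_T)\ne\mathcal S(\vartheta)]>0.$$

By (i) with $t_T=\rho_T/2$ and by (iii), the minimal signal for the P-O estimator has order $\tau_T$. This is polynomially larger than the optimal order $T^{-1/4}$ for every $p\ge2$.

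**Remark 4.2.** The tuning of [6, Remark 3.4] is $w_T\asymp T^{-(1+a)/2}$ and $e_T=O(T^{-1/2})$, with $0<a<1-q+\gamma$. It gives $t_T\asymp T^{-(1+a)/(2(2-q+\gamma))}$. By (i) and (ii), it selects consistently at every $\vartheta^*\in\Xi_0$ if and only if
$$(p+1)(1+a)<2-q+\gamma.$$
The choices $(q,\gamma,a)=(1,1,\frac12)$ and $(1,2,\frac12)$ used in [6] violate this condition for every $p\ge1$. This does not contradict [6], whose theorem for the GEMHP assumes [AH3] and whose simulations have $p=0$.

## 5 Examples

### 5.1 Construction

We use the classical Padé approximants of the exponential function [1]. For $k,n\ge0$, put
$$\mathsf D_{k,n}(x)=\int_0^\infty\frac{t^k(t-x)^n}{(k+n)!}e^{-t}\,dt,\qquad\mathsf N_{k,n}(x)=\int_0^\infty\frac{(t+x)^kt^n}{(k+n)!}e^{-t}\,dt .$$
These are polynomials of degrees $n$ and $k$. A shift of $t$ gives
$$\mathsf D_{k,n}(x)e^x-\mathsf N_{k,n}(x)=\int_{-x}^0\frac{(t+x)^kt^n}{(k+n)!}e^{-t}\,dt=O(x^{k+n+1}).\tag{5.1}$$
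The polynomial $\mathsf N_{k,n}$ has positive coefficients. We have $\mathsf D_{k,0}=1$, and $\mathsf D_{k,n}>0$ on $\mathbb R$ when $n$ is even.

For small $\delta>0$, let $W(s)$ be either $1$ or $1+\delta s/2+s^2$. Put
$$U(s)=W(s)\mathsf D_{k,n}(\delta s),\qquad V(s)=W(s)\mathsf N_{k,n}(\delta s).$$
Define $\vartheta$ and $\vartheta'$ by $\mu_i=\underline\mu$, $m=0$, and
$$h_{11}(s)=h_0(s)+c_1U(s)e^{-\beta s},\qquad h'_{11}(s)=h_0(s)+c_1V(s)e^{-(\beta+\delta)s},$$
with all other kernels zero and $\beta=\min B_K$. Under [P] and [S1], take $h_0=0$. Under [S2], take $h_0(s)=c_2e^{-s\min B_1}$. This term decays more slowly, so both kernels are positive when $c_1/c_2$ is small.

Suppose that $U$ and $V$ have degree at most $p$. For small fixed $c_1,c_2$, both parameters lie in $\Xi_0$, provided $n=0$ under [P] and $n$ is even under [S1]. By (5.1),
$$\Delta(\vartheta,\vartheta')\le C\delta^{k+n+1}.\tag{5.2}$$

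### 5.2 Least favorable pairs

**Example 5.1 ($\sigma=4$, $p\ge1$).** Take $W=1$ and $(k,n)=(1,0)$. Then $U=1$ and $V=1+\delta s$, as in (1.1). The smallest non-zero coefficient has order $\delta$, and $\Delta\le C\delta^2$. The divergence per unit time is $O(\delta^4)$, whereas [AH3] would bound it below by a multiple of $\delta^2$.

**Example 5.2 ($\sigma=5$).** Under [S1] with $p\ge4$, take $W=1+\delta s/2+s^2$ and $(k,n)=(2,2)$. Then
$$U=1+\Big(1-\frac{\delta^2}6\Big)s^2-\Big(\frac\delta2-\frac{\delta^3}{24}\Big)s^3+\frac{\delta^2}{12}s^4,$$
$$V=1+\delta s+\Big(1+\frac{\delta^2}3\Big)s^2+\Big(\frac\delta2+\frac{\delta^3}{24}\Big)s^3+\frac{\delta^2}{12}s^4.$$
The smallest non-zero coefficient has order $\delta^2$, and $\Delta\le C\delta^5$.

**Example 5.3 ($\sigma=6$).** Under [S2] with $p\ge3$, take the same $W$ and $(k,n)=(1,1)$. Then
$$U=1+\Big(1-\frac{\delta^2}4\Big)s^2-\frac\delta2s^3,\qquad V=1+\delta s+\Big(1+\frac{\delta^2}4\Big)s^2+\frac\delta2s^3.$$
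The smallest non-zero coefficient has order $\delta$, and $\Delta\le C\delta^3$. This pair is excluded under [S1], because $U$ is eventually negative.

**Example 5.4 ($p=0$).** Without marks, compare $h_{11}=0$ with $h_{11}=\rho e^{-\beta s}$, so that $\Delta\le C\rho$. With marks, keep $h_{11}=\rho e^{-\beta s}$ and compare $m_{111}=0$ with $m_{111}=\rho$, so that $\Delta\le C\rho^2$.

In Examples 5.1–5.3, only $V$ has a linear term. Choose $\delta$ so that the smallest non-zero coefficient of the two kernels is $\rho$. In every case, for all small $\rho$, we obtain
$$\vartheta,\vartheta'\in\Xi_0(\rho),\qquad\mathcal S(\vartheta)\ne\mathcal S(\vartheta'),\qquad\Delta(\vartheta,\vartheta')\le C\rho^{\sigma/2}.\tag{5.3}$$

## Appendix A Proofs

We write $X\lesssim Y$ for $X\le CY$, and $[s^n]f$ for the $n$-th Taylor coefficient of $f$ at zero. Put $\beta_0=\frac12\min B_1$.

### A.1 Proofs of Section 2

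**Lemma A.1.** Let $\mathsf L$ range over the monic polynomials of a fixed degree $n$ whose roots lie in a fixed compact subset of $\mathbb R$. For a solution of $\mathsf L(\partial)f=0$, let $|f|_t$ be the Euclidean norm of $(f(t),\dots,f^{(n-1)}(t))$. The following bounds are uniform in $\mathsf L$.

(i) $|f^{(k)}(t)|\le C_k|f|_t$ for every $k$, and $|f|_t^2\lesssim\min\big(\int_{t-1}^tf^2,\int_t^{t+1}f^2\big)$.

(ii) If the roots lie in $-\bigcup_vB_v$, then $|f(s)|\lesssim|f|_0e^{-\beta_0s}$ for $s\ge0$.

(iii) Suppose that $\mathsf L=\prod_v\mathsf L_v$, with the roots of $\mathsf L_v$ in $-B_v$. If $f=\sum_vf_v$ and $\mathsf L_v(\partial)f_v=0$, then $|f_v^{(k)}(0)|\le C_k|f|_0$.

*Proof.* The differential equation gives the first bound in (i). Each integral is a positive definite quadratic form in the initial data and depends continuously on $\mathsf L$. Compactness gives the second bound.

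For (ii), write the exponential of the companion matrix as a Cauchy integral over a fixed contour in $\{\operatorname{Re}z\le-\beta_0\}$.

For (iii), the $\mathsf L_v$ are pairwise coprime. Hence there is a unique polynomial $e_v$ of degree below $n$ that equals $1$ modulo $\mathsf L_v$ and $0$ modulo the other factors. Its coefficients depend continuously on the roots, so they are bounded. Apply (i) to $f_v=e_v(\partial)f$. ∎

For $\vartheta,\vartheta'\in\Xi$, the function $f_{ijl}=m_{ijl}h_{ij}-m'_{ijl}h'_{ij}$ solves the equation given by
$$\mathsf L_{ij}(z)=\prod_v(z+\beta_{ijv})^{p+1}(z+\beta'_{ijv})^{p+1},$$
which has degree $n_0$. Let $N=\sum_jN^j$ and $Y_t=1+\int_{(0,t)}e^{-\beta_0(t-s)}dN_s$. Lemma A.1(ii) and [M] give
$$\underline\mu\le\lambda^i_t(\vartheta)\lesssim Y_t,\qquad|\lambda^i_t(\vartheta)-\lambda^i_t(\vartheta')|\lesssim\Delta(\vartheta,\vartheta')Y_t.\tag{A.1}$$

**Lemma A.2.** Uniformly over true parameters in $\Xi_0$, we have $\sup_tE[Y_t^k]\le C_k$ for every $k$, and $P[N_T>C_1T]\le e^{-T}$ for some constant $C_1$.

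*Proof.* We use the cluster representation [9]. Immigrants of type $j$ arrive at rate $\mu_j$. An event of type $j$ and mark $x$ has a Poisson number of children of type $i$, with bounded mean $\Phi_{ij}(x)=g_{ij}(x)\int h_{ij}$.

The vector $w=2(I-\Phi^\top)^{-1}\mathbf 1$ is bounded on $\Xi_0$ by compactness. It satisfies $w_j=2+\sum_i\Phi_{ij}w_i\ge2$. Let $\varphi_j^{(n)}$ be the exponential moment, at $\eta>0$, of the size of the first $n$ generations of a type-$j$ cluster. Then $\varphi_j^{(0)}=1$. If $\varphi_i^{(n)}\le1+\eta w_i$ for all $i$, then
$$\varphi_j^{(n+1)}=\int e^{\eta+\sum_i\Phi_{ij}(x)(\varphi_i^{(n)}-1)}\pi_j(dx)\le1+\eta(w_j-1)+C\eta^2\le1+\eta w_j$$
for a small fixed $\eta$. Thus the total cluster size $S_j$ satisfies $Ee^{\eta S_j}\le C$.

Let $I$ be an interval, and let $n_j(s)$ count the points in $I$ of a type-$j$ cluster translated to start at $s$. Then $\int n_j(s)\,ds\le|I|S_j$. By convexity, $e^{\eta n_j(s)}-1\le n_j(s)(e^{\eta S_j}-1)/S_j$. The exponential formula for Poisson processes yields
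$$\log Ee^{\eta N(I)}=\sum_j\mu_j\int_0^\infty E[e^{\eta n_j(s)}-1]\,ds\le C|I|.$$
The two claims follow from Minkowski's and Markov's inequalities. ∎

Write $\lambda^{*i}=\lambda^i(\vartheta^*)$ and
$$H_T(\vartheta)=\frac12\sum_i\int_0^T\Big(\sqrt{\lambda^i_t(\vartheta)}-\sqrt{\lambda^{*i}_t}\Big)^2dt.$$

**Lemma A.3.** There is $c_0>0$ such that, for each $\vartheta^*\in\Xi_0$, there is an event $G_T$ with $P_{\vartheta^*}[G_T^c]\le Ce^{-cT}$ on which
$$H_T(\vartheta)\ge c_0T\Delta(\vartheta,\vartheta^*)^2\qquad\text{for all }\vartheta\in\Xi.$$

*Proof.* By [M], the support of $\pi_j$ contains $d'+1$ points whose images under $\psi$ form a basis. Choose small neighborhoods $O_{j0},\dots,O_{jd'}$ of these points. They have positive measure, and the matrices with rows $\psi(y_l)$, $y_l\in O_{jl}$, have uniformly bounded inverses.

Cut $[0,T]$ into $n_T=\lfloor T/\ell\rfloor$ blocks of length $\ell=3d(d'+1)$ and a remainder. We may assume $T\ge\ell$. Cut each block into intervals of length $3$, indexed by $(j,l)$. Call a block *good* if both of the following hold.

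- We have $Y_{t+}\le y_0$ at its left endpoint $t$.
- Each interval $(j,l)$ contains exactly one event. That event lies in the middle third, has type $j$, and has its mark in $O_{jl}$.

Along such a path the intensities lie between $\underline\mu$ and $C(y_0+\ell)$. Given the past and the first condition, the second therefore has probability at least some $q_0=q_0(y_0)>0$.

We have $\sum_{n<n_T}Y_{n\ell+}\le n_T+N_T/(1-e^{-\beta_0\ell})$. For a large fixed $y_0$, at least half of the blocks thus satisfy the first condition on $\{N_T\le C_1T\}$. Apply the Azuma–Hoeffding inequality to the indicators of good blocks minus their conditional means. With Lemma A.2, it shows that at least $q_0n_T/4$ blocks are good outside an event of probability $Ce^{-cT}$. This defines $G_T$.

Fix a good block, and put $Z^i=\lambda^i(\vartheta)-\lambda^{*i}$. Let $\|Z^i\|$ be its $L^2$ norm on the block. Between events, $Z^i$ solves the equation given by $z\prod_j\mathsf L_{ij}(z)$. At the event in the interval $(j,l)$, with mark $y_l$, its $n$-th derivative jumps by
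$$\sum_{l'=0}^{d'}\psi_{l'}(y_l)f^{(n)}_{ijl'}(0).$$
No other event lies within distance $1$. By Lemma A.1(i), applied on each side, this jump is $O(\|Z^i\|)$. Inverting the mark matrix gives $|f_{ijl}^{(n)}(0)|\lesssim\|Z^i\|$ for all $j$, $l$ and $n<n_0$.

Since $Y$ is bounded on the block, Lemma A.1(ii) gives $|\mu_i-\mu_i^*|\lesssim|Z^i_t|+\|Z^i\|$ there. Hence $\Delta(\vartheta,\vartheta^*)^2\lesssim\sum_i\|Z^i\|^2$. Both intensities are bounded on the block, so its contribution to $H_T(\vartheta)$ is at least $c\Delta(\vartheta,\vartheta^*)^2$. Sum over the good blocks. ∎

*Proof of Theorem 2.1.* The divergence equals
$$\sum_iE\int_0^T\big\{\lambda^{*i}\log(\lambda^{*i}/\lambda^i)-\lambda^{*i}+\lambda^i\big\}\,dt.$$
The integrand is at most $(\lambda^{*i}-\lambda^i)^2/\lambda^i$. Thus (2.2) follows from (A.1) and Lemma A.2.

Put $u=\sqrt T(J(\vartheta)-J(\vartheta^*))\in\mathbb R^{n_1}$, where $n_1$ is the dimension of $J$. By (A.1), $\xi(u)=l_T(\vartheta)-l_T(\vartheta^*)$ is a well-defined continuous function on the set $\mathcal U_T$ of possible values of $u$.

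The process $\exp(\xi(u)/2+H_T(\vartheta))$, indexed by $T$, is the stochastic exponential of $\sum_i\int(\sqrt{\lambda^i/\lambda^{*i}}-1)\,dM^i$, where $dM^i=dN^i-\lambda^{*i}dt$. Its expectation is at most one. By Lemma A.3,
$$P[\xi(u)\ge-c_0r^2,\ G_T]\le e^{-c_0r^2/2}\qquad(|u|\ge r).\tag{A.2}$$

For two points $u,u'$ with intensities $\lambda,\lambda'$,
$$\xi(u)-\xi(u')=\sum_i\int_0^T\log\frac{\lambda^i}{\lambda'^i}\,dM^i+\sum_i\int_0^T\!\!\int_{\lambda'^i_t}^{\lambda^i_t}\Big(\frac{\lambda^{*i}_t}y-1\Big)dy\,dt.$$
The logarithm is $O(T^{-1/2}|u-u'|Y_t)$. The inner integral is $O(T^{-1}|u-u'|(|u|+|u'|)Y_t^2)$. For predictable $\phi$ and $k\ge2$, the Bichteler–Jacod inequality (see [15]) states that
$$E\Big|\int_0^T\phi\,dM^i\Big|^k\le C_kE\Big[\Big(\int_0^T\phi^2\lambda^{*i}dt\Big)^{k/2}+\int_0^T|\phi|^k\lambda^{*i}dt\Big].$$
Together with Lemma A.2, it gives
$$\|\xi(u)-\xi(u')\|_{L^k}\le C_k(1+|u|+|u'|)|u-u'|.\tag{A.3}$$

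It suffices to consider $r\ge1$. Let $S=\{u\in\mathcal U_T:r\le|u|\le2r\}$ and $\eta=\exp(-c_0r^2/(4n_1))$. Choose $2^{-n}\eta$-nets $S_n\subset S$ with at most $C(2^nr/\eta)^{n_1}$ points. Link each point of $S_{n+1}$ to a nearest point of $S_n$. By (A.3) with $k=2n_1$, the largest increment over these links has expectation at most $Cr^{3/2}\eta^{1/2}2^{-n/2}$.

Summing over $n$ and using continuity gives
$$E\Big[\sup_S\xi-\max_{S_0}\xi\Big]\lesssim r^{3/2}\eta^{1/2}.$$
Hence, by (A.2) and Markov's inequality,
$$P\Big[\sup_S\xi\ge-c_0r^2/2,\ G_T\Big]\lesssim(r/\eta)^{n_1}e^{-c_0r^2/2}+\eta^{1/2}\lesssim e^{-cr^2}.$$
Sum this bound over the shells of radii $2^nr$. Finally, $\Delta$ is bounded on $\Xi\times\Xi$. The set in (2.1) is therefore empty unless $r^2\lesssim T$, and in that case $P[G_T^c]\lesssim e^{-cr^2}$. ∎

### A.2 Proofs of Section 3

Fix $\vartheta,\vartheta'\in\Xi$ and an index $(i,j,v)$. Write
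$$U=U_{ijv}=\sum_ka_ks^k,\qquad V=U'_{ijv}=\sum_kb_ks^k,\qquad\delta=\beta'_{ijv}-\beta_{ijv},\qquad R=Ue^{\delta s}-V.$$
Here $U'_{ijv}$ denotes the polynomial belonging to $\vartheta'$, and coefficients above degree $p$ are zero. Interchanging the parameters interchanges $U,V$ and changes the sign of $\delta$. Note that $|\delta|\lesssim1$.

Apply Lemma A.1(iii) to $h_{ij}-h'_{ij}$ and multiply the $v$-th component by $e^{\beta'_{ijv}s}$. This gives
$$[s^n]R=\sum_{k\le n}\frac{a_k\delta^{n-k}}{(n-k)!}-b_n=O(\Delta),\qquad0\le n\le2p+1.\tag{A.4}$$
In particular, with $|\mathbf a|=\max_k|a_k|$,
$$\max_k|a_k-b_k|\lesssim\Delta+|\delta||\mathbf a|.\tag{A.5}$$

We use two further consequences. First, eliminating the exponential by a Wronskian gives
$$V\partial_sU-U\partial_sV+\delta UV=U\partial_sR-(\partial_sU+\delta U)R.$$
Suppose that $U,V\ne0$, and denote their leading coefficients by $\operatorname{lc}U$ and $\operatorname{lc}V$. Comparing coefficients of degree $\deg U+\deg V$ and using (A.4), we get
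$$|\delta|\,|\operatorname{lc}U|\,|\operatorname{lc}V|\lesssim\Delta.\tag{A.6}$$

Second, for $\delta\ne0$ define
$$F(z)=\sum_ka_k\delta^{-k}z(z-1)\cdots(z-k+1),\qquad\|F\|=\max_k|a_k\delta^{-k}|.$$
Then $F(0)=a_0$ and $|\mathbf a|\lesssim\|F\|$, and (A.4) becomes
$$\delta^nF(n)/n!=b_n+O(\Delta),\qquad0\le n\le2p+1.\tag{A.7}$$
If $\deg F\le\nu\le p$, Lagrange interpolation bounds $\|F\|$ by a constant times the largest value of $|F|$ at any $\nu+1$ distinct integers in $[0,2p+1]$.

*Proof of Proposition 3.3(i).* The case $\delta=0$ follows from (A.5). Otherwise we may assume $\delta>0$. We claim that $\|F\|\lesssim\Delta\delta^{-\kappa}$.

In every model, (A.7) at the nodes $p+1,\dots,2p+1$ gives $\|F\|\lesssim\Delta\delta^{-2p-1}$. Under [P], all terms of $F(p+1)$ are non-negative, so $\|F\|\le F(p+1)\lesssim\Delta\delta^{-p-1}$.

Under [S1] with odd $p$, write
$$F(z)=a_p\delta^{-p}\prod_{n=p+1}^{2p}(z-n)+G(z),\qquad\deg G<p.$$
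Interpolation at $p+1,\dots,2p$ shows that the coefficients of $G$ are $O(\Delta\delta^{-2p})$. Since $U\ge0$ on $[0,\infty)$, both $a_0$ and $a_p$ are non-negative. Since $p$ is odd,
$$0\le a_0=F(0)=-a_p\delta^{-p}\frac{(2p)!}{p!}+G(0).$$
Thus $a_p\delta^{-p}\lesssim\Delta\delta^{-2p}$, which proves the claim.

It follows that $(\delta|\mathbf a|)^\kappa\lesssim\delta^\kappa|\mathbf a|\lesssim\Delta$. Now (A.5) gives the bound for $\alpha$.

For the marks, use
$$(m_{ijl}-m'_{ijl})h_{ij}=f_{ijl}-m'_{ijl}f_{ij0}.$$
The first $n_0$ derivatives of the right side at zero are $O(\Delta)$. Lemma A.1(iii), applied to $h_{ij}$ alone, gives $\max_{v,k}|\alpha_{ijvk}|\lesssim|h_{ij}|_0$. This proves the second bound. ∎

*Proof of Proposition 3.3(ii).* If $\alpha$ and $\alpha'$ have the same zeros, then $d'\ge1$ and $|m_{ijl}-m'_{ijl}|\ge\rho$ for some non-zero kernel. Part (i) gives $\Delta\gtrsim\rho^2$, which suffices because $\sigma\ge4$.

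Otherwise, choose $(i,j,v)$ and $k$ such that exactly one of $a_k,b_k$ is zero. We may assume $\Delta\le c\rho$ for a small $c$, since otherwise there is nothing to prove. Then (A.4) forces $k\ge1$ and $U,V\ne0$. This settles $p=0$. By (A.5),
$$|\delta|\gtrsim\rho.\tag{A.8}$$
Put $\nu=\max(\deg U,\deg V)$, so that $1\le k\le\nu$.

*(a) All models.* By (A.6) and (A.8),
$$\Delta\gtrsim|\delta|\rho^2\gtrsim\rho^3.\tag{A.9}$$
This proves the case $\sigma=6$.

*(b) Model [P].* We may assume $\delta>0$. Let $n=\deg V$. Comparing the non-negative terms one by one gives
$$[s^{n+1}](Ue^{\delta s})\ge\frac\delta{n+1}[s^n](Ue^{\delta s})\ge\frac\delta{n+1}(\rho-C\Delta).$$
The left side is $O(\Delta)$ by (A.4). Hence $\Delta\gtrsim\delta\rho\gtrsim\rho^2$.

*(c) Model [S1].* We have
$$[s^{\nu+1}]R=\delta a_\nu+\tfrac12\delta^2a_{\nu-1}+O(|\delta|^3),\qquad[s^\nu]R=a_\nu-b_\nu+\delta a_{\nu-1}+O(\delta^2).$$
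Therefore
$$[s^{\nu+1}]R-\frac\delta2[s^\nu]R=\frac\delta2(a_\nu+b_\nu)+O(|\delta|^3).$$
Positivity of the kernels gives $a_\nu,b_\nu\ge0$, so $a_\nu+b_\nu\ge\rho$. Thus $|\delta|\rho\lesssim\Delta+|\delta|^3$. By (A.8),
$$\Delta\gtrsim\rho^2\qquad\text{or}\qquad\delta^2\gtrsim\rho.\tag{A.10}$$
In the second case, (A.9) gives $\Delta\gtrsim\rho^{5/2}$. This proves the case $\sigma=5$.

*(d) Low degrees.* It remains to prove $\Delta\gtrsim\rho^2$ when $\nu\le2$, and under [S1] when $\nu=3$. We may assume $b_k=0$. By (A.7),
$$\rho\le\max(|a_\nu|,|b_\nu|)\lesssim|\delta|^\nu\|F\|+\Delta,$$
so $\rho\lesssim|\delta|^\nu\|F\|$. Also, $|F(0)|\le A$, and $|F(n)|\lesssim\Delta|\delta|^{-n}$ for $n=k$ and for $\nu<n\le2\nu$.

Interpolate first at $\{k\}\cup\{\nu+1,\dots,2\nu\}$, and then at $\{0,k\}\cup\{\nu+1,\dots,2\nu-1\}$. Each set has $\nu+1$ points. We obtain
$$\rho\lesssim\Delta|\delta|^{-\nu},\qquad\rho\lesssim|\delta|^\nu+\Delta|\delta|^{1-\nu}.$$
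If the term $|\delta|^\nu$ dominates in the second bound, the first gives $\Delta\gtrsim\rho^2$. Otherwise $\Delta\gtrsim\rho|\delta|^{\nu-1}$. For $\nu\le2$, conclude by (A.8). For $\nu=3$ under [S1], conclude by (A.10). ∎

*Proof of Theorem 3.1.* If the true value $\vartheta^*$ lies in $\Xi_0(\rho)$, then $l_T(\hat\vartheta_T(\rho))\ge l_T(\vartheta^*)$. By Proposition 3.3(ii), the selection is correct on $\mathcal E_T(c\rho^{\sigma/2})$. The upper bound follows from (2.3).

For any event $\mathcal A$, the Bretagnolle–Huber inequality [18, Lemma 2.6] gives
$$P_\vartheta[\mathcal A]+P_{\vartheta'}[\mathcal A^c]\ge\tfrac12e^{-\mathrm{KL}_T(\vartheta,\vartheta')}.\tag{A.11}$$
Apply it to the pair (5.3) with $\mathcal A=\{\hat{\mathcal S}\ne\mathcal S(\vartheta)\}$, and use (2.2). ∎

*Proof of Theorem 3.2.* The upper bound follows from (2.3) and Proposition 3.3(i).

For $p\ge1$, use the construction of Section 5.1 with $W=1$, $k=p$ and $n=\kappa-p-1$. This $n$ is $0$ under [P], even under [S1], and at most $p$ in all cases. The pair is therefore admissible. By (5.1), the linear coefficients of $U$ and $V$ differ by $\delta$, so $|\alpha-\alpha'|\ge c_1\delta$.

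With $\delta=cT^{-1/(2\kappa)}$, (5.2) and (2.2) show that the divergence is bounded. Apply (A.11) to $\mathcal A=\{|\hat\alpha-\alpha|\ge c_1\delta/2\}$. For $p=0$, use the first pair of Example 5.4 with $\rho=cT^{-1/2}$ in the same way. ∎

*Proof of Corollary 3.4.* Here constants may depend on $\vartheta^*$. For large $T$ we have $\vartheta^*\in\Xi(\rho_T)$. Work on $\mathcal E_T(c\rho_T^{\sigma/2})$, whose complement has probability $O(T^{-L})$ for every $L$. On this event the selection is correct.

Let $\vartheta$ be in the oracle model with $l_T(\vartheta)\ge l_T(\vartheta^*)$. By Proposition 3.3(i), its coordinates in $\mathcal S(\vartheta^*)$ are within $o(1)$ of their non-zero true values. After its nuisance values of $m$ are set to zero, it lies in $\Xi(\rho_T)$. Hence $l_T(\vartheta)\le l_T(\hat\vartheta_T)$, which proves the maximization property.

On the same event, the leading coefficients of the non-zero estimated polynomials stay away from zero. Then (A.6), (A.5) and Proposition 3.3(i) give $|\hat\theta_T-\theta^*|\lesssim\Delta(\hat\vartheta_T,\vartheta^*)$. The moment bound follows from (2.3) and the boundedness of $\Xi$. ∎

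### A.3 Proofs of Section 4

*Proof of Theorem 4.1(i).* Let $\vartheta^*\in\Xi_0(\rho)$, and work on $\mathcal E_T(ct_T^{p+1})$ with $c$ small. Consider any $\vartheta$ with $l_T(\vartheta)\ge l_T(\vartheta^*)$. By Proposition 3.3(i), it satisfies $|\alpha-\alpha^*|<t_T$. For every non-zero true kernel, it also satisfies
$$|m_{ijl}-m^*_{ijl}|\le Cc\,t_T^{p+1}/\rho<t_T.$$
So Step 2 classifies all non-nuisance coordinates correctly. The domain of Step 3 then contains $\vartheta^*$, up to nuisance values. The same bounds apply to $\check\vartheta_T$, whose support is therefore correct. Use (2.3). ∎

*Proof of Theorem 4.1(ii).* Suppose that $t_T\le M\tau_T$. We find nearby parameters under which the estimator usually selects a support other than $\mathcal S(\vartheta^*)$, and then change measure. Constants may depend on $\vartheta^*$.

Only the specified kernel will be perturbed. For such a kernel $h$, put $\chi_n(h)=[s^n](h(s)e^{\beta^*s})$. For $n\le p+1$, this functional is Lipschitz with respect to $\Delta$.

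Take constants $x,y\ge1$, to be chosen below, and put $\delta_1=(x/\sqrt T)^{1/(p+1)}$ and $\delta_2=(y/\sqrt T)^{1/2}$. Let $\vartheta'_T$ have the kernel
$$h'_T(s)=\alpha^*(1+\delta_2s)e^{-(\beta^*+\delta_2)s}.$$
If $p=1$, take $x=y$ and $\vartheta_T=\vartheta'_T$. If $p\ge2$, let $\vartheta_T$ have the kernel
$$h_T(s)=\alpha^*\Big(\sum_{k=0}^p\frac{(\delta_1s)^k}{k!}-\frac{\delta_2^2s^2}2\Big)e^{-(\beta^*+\delta_1)s}.$$
Its coefficients are eventually non-negative, because $\delta_2=o(\delta_1)$. Both parameters lie in $\Xi_0$ for large $T$. Coefficient by coefficient,
$$\sqrt T\Big(\frac{h'_Te^{\beta^*s}}{\alpha^*}-1\Big)\to-\frac{ys^2}2,\qquad\sqrt T\Big(\frac{h_Te^{\beta^*s}}{\alpha^*}-1\Big)\to-\frac{ys^2}2-\frac{xs^{p+1}}{(p+1)!}\quad(p\ge2).$$
For every $p\ge1$, it follows that $\Delta(\vartheta_T,\vartheta^*)=O(T^{-1/2})$ and
$$\sqrt T\chi_{p+1}(h_T)\to-\frac{\alpha^*x}{(p+1)!},\qquad\sqrt T\chi_2(h_T)\to-\frac{\alpha^*y}2,\qquad\limsup\sqrt T\Delta(\vartheta_T,\vartheta'_T)\le Cx.$$
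The last constant does not depend on $x$ or $y$. We now exhibit three events, each of $P_{\vartheta_T}$-probability at least $7/8$ for large $T$.

*First event.* By (2.3), there is $r_0$, independent of $x,y$, such that $\sqrt T\Delta(\tilde\vartheta_T,\vartheta_T)\le r_0$ with probability at least $7/8$. On this event, write the estimated kernel as $\tilde h=\tilde V(s)e^{-(\beta^*+\delta)s}$. Comparing the coefficients of degrees $p+1$ and $1$ in $\tilde V=(\tilde he^{\beta^*s})e^{\delta s}$ gives
$$0=\frac{\alpha^*\delta^{p+1}}{(p+1)!}+\chi_{p+1}(\tilde h)+O(|\delta|T^{-1/2}),\qquad[s^1]\tilde V=\alpha^*\delta+O(T^{-1/2}).$$
The first equation shows that $\delta=O(\tau_T)$, and then that $\sqrt T\delta^{p+1}\ge x-Cr_0-o(1)$. Since $[s^1]\tilde V\ge0$, the second gives $[s^1]\tilde V>M\tau_T$ once $x$ is large enough.

Step 2 therefore keeps this linear coefficient. It also keeps all of $\mathcal S(\vartheta^*)$, by Proposition 3.3(i) and $t_T\to0$. Thus the domain of Step 3 contains $\vartheta'_T$, up to nuisance values.

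*Second event.* By (A.3), with true value $\vartheta_T$, we have $l_T(\vartheta'_T)-l_T(\vartheta_T)\ge-C(1+x)^2$ with probability at least $7/8$. For $p=1$ the difference is zero.

*Third event.* If $\mathcal S(\vartheta)=\mathcal S(\vartheta^*)$, its specified kernel has the form $be^{-\beta s}$ with $b>0$. Hence $\chi_2=b(\beta-\beta^*)^2/2\ge0$, and so $\sqrt T\Delta(\vartheta,\vartheta_T)\ge cy$. For large $y$, (2.1) shows that, with probability at least $7/8$, all such $\vartheta$ satisfy $l_T(\vartheta)-l_T(\vartheta_T)<-cy^2$.

For $p\ge2$, fix $x$ first and then choose $y$ so large that also $cy^2>C(1+x)^2$. For $p=1$, it suffices to take $x=y$ large. On the intersection of the three events, $\vartheta'_T$ has a larger likelihood than every parameter with support $\mathcal S(\vartheta^*)$. Therefore $\mathcal A_T=\{\mathcal S(\check\vartheta_T)\ne\mathcal S(\vartheta^*)\}$ satisfies $P_{\vartheta_T}[\mathcal A_T]\ge5/8$.

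By (2.2), $\mathrm{KL}_T(\vartheta_T,\vartheta^*)$ is bounded. The data processing inequality gives
$$\mathrm{KL}_T(\vartheta_T,\vartheta^*)\ge\frac58\log\frac1{P_{\vartheta^*}[\mathcal A_T]}-\log2.$$
Thus $P_{\vartheta^*}[\mathcal A_T]$ stays away from zero. ∎

*Proof of Theorem 4.1(iii).* Every sequence $T\to\infty$ has a subsequence on which either $t_T=O(\tau_T)$ or $t_T/\tau_T\to\infty$. In the first case, apply (ii) to a fixed parameter, which lies in $\Xi_0(\rho_T)$ for large $T$.

In the second case, take $h_{11}(s)=\rho_Te^{-\beta s}$, $m=0$, and all other kernels zero. By Theorem 3.2, $|\tilde\alpha_T|=O_P(\tau_T)$. Step 2 therefore deletes the true non-zero coefficient with probability tending to one. ∎
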